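# Abstractions in Probabilistic Causal Models and Replay Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A constructive abstraction must agree with the low-level causal model in every context. Probabilities do not determine the contexts, so it is not clear what such an abstraction requires of a probabilistic model. We answer this question using game structures. We consider finite models with independent noise, under two structural assumptions: an equation may read all its predecessors in a given causal order, and a variable outside a cluster that follows part of the cluster follows all of it.

Our main result is that some structural model with the given probabilities admits a given constructive abstraction if and only if the same map abstracts every *replay game* of the model. These are causal game structures in which each move can be rerun from the same past. For a fixed order, ranges and abstraction map, the result is stable: a small error in one sufficiently large replay game implies that actual causes are preserved in most contexts of a suitable structural model. For a fixed order and fixed clusters, deciding the condition is either polynomial or equivalent to graph isomorphism, according to a graphical criterion. Dropping either structural assumption makes it NP-hard.

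**Keywords:** causal abstraction, probabilistic causal models, game structures, actual causality

## 1. Introduction

Agents rarely act in deterministic environments. Their decisions set off chains of random events, and a model of these chains soon becomes too detailed to reason with. One would like to replace it by an abstraction and still be able to say what the agents can achieve and what caused an outcome. These two uses seem to need different information. What agents can achieve depends only on probabilities. What caused an outcome depends on counterfactuals, which the probabilities do not determine.

The literature on abstraction reflects this divide. Rubenstein et al. (2017) ask two models to agree on interventional distributions, whereas Beckers and Halpern (2019) ask for agreement in every context. Xia and Bareinboim (2024, 2025) isolate the condition that the latter places on the structural equations. They point out that it is hard to verify, because the equations are rarely known.

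On the strategic side, Kerkhove et al. (2025) generate a concurrent game structure (CGS) from a deterministic causal model. Kerkhove et al. (2026) pass from constructive abstractions of such models to abstractions of their games, and show that high-level actual causes come from low-level ones. They leave probabilistic models and abstraction errors as open directions.

We show that for probabilistic models one can also pass from games back to causal models. We work with finite models, independent noise and a causal partial order, and we assume that the clusters respect this order (Definitions 1 and 3). Theorem 14 then states that the following are equivalent for an abstraction map $\tau$:

- some structural model with the given probabilities has a constructive $\tau$-abstraction;
- for every $k$, the map $\tau$ abstracts the game in which each move is played $k$ times from the same past.

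The first condition concerns unobserved counterfactuals. The second is a list of polynomial equalities between probabilities. For these models, the list therefore contains everything that constructive abstraction implies about the probabilities.

We draw three consequences. First, when the causal order is total, the condition amounts to bisimilarity of merged actions in the ordinary game. For partial orders bisimilarity is too weak, and so is any fixed number of replays. Second, the equivalence has an approximate version, which bounds the probability that actual causes fail to be preserved in a suitable structural model. Third, for a fixed order and fixed clusters, the condition can be decided in polynomial time unless the order contains a certain diamond. In that case the problem is equivalent to graph isomorphism.

Several ideas come from elsewhere. Larsen and Skou (1991) characterise bisimilarity of sequential processes by tests that copy states. Our replay games have the form of the inflations of Wolfe et al. (2019), which Navascués and Wolfe (2020) prove complete for a different problem, the compatibility of a distribution with a latent-variable graph. The resulting arrays are DAG-exchangeable in the sense of Jung et al. (2021), and our couplings are the bicausal couplings of Cheridito and Eckstein (2023). The closest mathematical precedent is the theorem of Lovász (2006) that a weighted graph without twin vertices is determined by its homomorphism numbers. We develop a reduction by twins for arbitrary causal orders and use it to construct structural equations.

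Section 2 gives the definitions and Section 3 proves the equivalence. Section 4 treats abilities and actual causes, Section 5 treats complexity, and Section 6 discusses limitations.

## 2. Background

We first recall causal models and their abstractions, and then define the games.

### 2.1. Probabilistic Causal Models

**Definition 1 (Probabilistic Causal Model, Realization)** A *probabilistic causal model* $P$ consists of a finite set $V$ of variables, a strict partial order $<$ on $V$, and finite ranges $\mathcal R(v)$. It specifies a distribution $p_v(\cdot\mid x_{<v})$ for every $v$ and every assignment $x_{<v}$ to the predecessors of $v$.

A *realization* of $P$ is a structural causal model $\mathcal M$ with equations $x_v=F_v(x_{<v},U_v)$. The exogenous variables $U_v$ must be independent, and $F_v(x_{<v},U_v)$ must have distribution $p_v(\cdot\mid x_{<v})$ for every $x_{<v}$.

Only the random function $F_v(\cdot,U_v)$ matters. We therefore let each $U_v$ have finitely many values, all of positive probability. A *context* $u$ assigns a value to every $U_v$. We write $\mathcal M(u,X\leftarrow x)$ for the solution in context $u$ under the intervention $X\leftarrow x$.

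**Example 1** A dispatcher lets a fair coin decide which of two trains goes first. The variable $A\in\{\textit{early},\textit{late}\}$ says when the coin is tossed. A board $B\in\{0,1,?\}$ shows the result of an early toss, and shows $?$ otherwise. The selected train $Y$ equals $B$ if $B\ne{?}$, and is a fair bit otherwise. The order is $A<B<Y$.

**Definition 2 (Actual Cause (Halpern, 2016))** Let $\varphi$ hold in $(\mathcal M,u)$. The actual values of a set $X$ of variables are an *actual cause* of $\varphi$ if $X$ is minimal with the following property: some intervention on $X$, together with freezing some other variables at their actual values, makes $\varphi$ false.

### 2.2. Causal Abstraction

**Definition 3 (Orderly Clustering)** A *clustering* $\tau$ consists of disjoint nonempty sets $Z_1,\dots,Z_m\subseteq V$ and surjections $\tau_i:\mathcal R(Z_i)\to\mathcal R(Y_i)$ onto the ranges of high-level variables $Y_i$. Variables in no cluster are *hidden*. The clustering is *orderly* if every variable outside $Z_i$ that is above some member of $Z_i$ is above all members of $Z_i$.

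Clusterings whose clusters are single variables are always orderly, so arbitrary merging of values and hiding of variables are covered. Clusterings into intervals of a total order are also orderly.

The next definition is that of Beckers and Halpern (2019), in the form used by Kerkhove et al. (2026). The allowed low-level interventions are those that set whole clusters.

**Definition 4 (Constructive Abstraction)** A recursive model $\mathcal M_H$ over $Y_1,\dots,Y_m$ is a *constructive $\tau$-abstraction* of $\mathcal M$ if there is a surjection $\tau_{\mathcal U}$ between their contexts such that
$$\tau\big(\mathcal M(u,Z_I\leftarrow z_I)\big)=\mathcal M_H\big(\tau_{\mathcal U}(u),Y_I\leftarrow\tau(z_I)\big)\tag{1}$$
for all contexts $u$, all $I\subseteq\{1,\dots,m\}$ and all values $z_I$ of the clusters indexed by $I$. We call $\tau$ *realizable* for $P$ if some realization of $P$ has a constructive $\tau$-abstraction.

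**Example 2** In Example 1, let $\tau$ merge the two values of $A$, hide $B$ and keep $Y$. Under both values of $A$, the variable $Y$ is a fair bit. Yet $\tau$ is not realizable. In every realization, $Y$ equals $F_B(\textit{early},U_B)$ after an early toss and $F_Y(\textit{late},?,U_Y)$ after a late one. These fair bits are independent, so the timing changes the selected train with probability $1/2$.

### 2.3. Causal CGS

In a causal CGS, agents may override the values proposed by the causal model. We adapt this idea to probabilistic models, with one agent per cluster. Following Richardson and Robins (2013), we separate the value that a cluster proposes from the value that it passes on.

Let $\tau$ be orderly. Add an *action node* $a_i$ with range $\mathcal R(Z_i)$ for each cluster, and put $W=V\cup\{a_1,\dots,a_m\}$. The members of $V$ are the *chance nodes*. For $v,w\in V$ define:

- $v\prec w$ if $v<w$ and either $v$ is hidden or $v,w$ lie in the same cluster;
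- $a_i\prec w$ if $w$ is above all members of $Z_i$.

Nothing precedes an action node. A chance node $w$ now reads $a_i$ in place of each cluster $Z_i$ entirely below it, so its distribution can be written as $p_w(\cdot\mid x_{\prec w})$. The *labels* of an assignment $x$ to $W$ are $\lambda(x)=(\lambda_1(x),\dots,\lambda_m(x))$, where $\lambda_j(x)=\tau_j(x_{Z_j})$. We write $D_j$ for the set of nodes that are $\preceq$ some member of $Z_j$.

A *schedule* is a linear extension of $<$ in which every cluster is consecutive, with $a_i$ inserted directly after $Z_i$. Appendix A checks that $\prec$ is a strict partial order and that a schedule exists. We fix one.

**Definition 5 (Probabilistic Causal CGS)** The states of the game $G_1(P)$ are the assignments to initial segments of the schedule. At a chance node $w$, the next value is drawn from $p_w(\cdot\mid x_{\prec w})$. At $a_i$, the state is labelled with $\lambda_i(x)$ and agent $i$ chooses any value in $\mathcal R(Z_i)$.

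An agent follows the causal model by copying the proposed value, and intervenes by choosing a fixed one. The game is turn-based. Letting incomparable nodes move simultaneously would not affect Theorem 14.

### 2.4. Replay Games and Their Abstraction

In a replay game, every node is played $k$ times on top of every copy of its past. We write $[k]=\{1,\dots,k\}$.

**Definition 6 (Replay Game)** The game $G_k(P)$ has one copy of $w$ for each way of assigning an index in $[k]$ to every node $v\preceq w$. For $\ell\in[k]^W$, let $X_w[\ell]$ be the value of the copy given by the restriction of $\ell$, and put $X[\ell]=(X_w[\ell])_{w\in W}$.

Play follows the schedule. At $a_i$, agent $i$ chooses values for all $k$ copies. At a chance node $w$, the copies are drawn independently given the past, with $X_w[\ell]$ drawn from $p_w(\cdot\mid X[\ell]_{\prec w})$.

We say that $\tau$ *abstracts* $G_k(P)$ if, for fixed actions, the distribution of the array $(\lambda(X[\ell]))_{\ell\in[k]^W}$ depends only on the $\tau$-images of those actions.

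This condition says that the game induces a game on high-level actions and labels. It involves no counterfactuals, and it consists of finitely many polynomial equalities between the probabilities of $P$.

**Example 3** The map of Example 2 abstracts $G_1(P)$ but not $G_2(P)$. Two copies of $Y$ above the same copy of $B$ always agree after an early toss. After a late toss they agree with probability $1/2$.

## 3. Connecting Causal Abstraction and Replay

Throughout this section $\tau$ is orderly. We need five lemmas, whose full proofs are in Appendices A–C. The first restates the invariance condition of Xia and Bareinboim (2024) in terms of the game.

For a realization $\mathcal M$, let $\lambda(u,\alpha)$ be the labels obtained by solving its equations along $\prec$, in context $u$ and with actions $\alpha=(\alpha_1,\dots,\alpha_m)$. Call $u$ *good* if $\lambda(u,\alpha)$ depends only on $\tau(\alpha)$. Fix a preimage of every value of every $Y_i$, and let $\alpha(y)$ list the chosen preimages of $y$. Let $\mathcal M^\tau$ be the model with the contexts of $\mathcal M$ and the equations $y_j=\lambda_j(u,\alpha(y))$.

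**Lemma 7** *The model $\mathcal M^\tau$ is recursive, and it satisfies (1) in every good context, with $\tau_{\mathcal U}$ the identity. The realization $\mathcal M$ has a constructive $\tau$-abstraction if and only if all its contexts are good.*

We will simplify the game step by step. For this it is convenient to make the actions random too.

**Definition 8 (System, Morphism, Coupling)** A *system* $S$ gives every $w\in W$ a finite range and distributions $p_w(\cdot\mid x_{\prec w})$. An assignment to a downward closed set of nodes is *possible* if it has positive probability. The set of possible assignments to $W$ is $\Omega(S)$. The system $S_P$ is given by $P$ with uniformly distributed actions.

Let $Q$ be a system with distributions $q_w$. A *morphism* from $Q$ to $S$ is a map $f:\Omega(Q)\to\Omega(S)$ such that, for every $w$:

1. $f(\xi)_w$ depends only on $\xi_{\preceq w}$;
2. for every possible $\xi_{\prec w}$, the map $\xi_w\mapsto f(\xi)_w$ sends $q_w(\cdot\mid\xi_{\prec w})$ to $p_w(\cdot\mid f(\xi)_{\prec w})$.

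An *isomorphism* is a morphism with an inverse morphism.

A *coupling* of $S$ and $S'$ is a system $\kappa$ whose values are pairs, such that each $\kappa_w(\cdot\mid x_{\prec w},x'_{\prec w})$ has marginals $p_w(\cdot\mid x_{\prec w})$ and $p'_w(\cdot\mid x'_{\prec w})$.

Systems written with the letter $S$ always have the ranges of $S_P$. A morphism between them *preserves labels* if $\lambda(f(x))=\lambda(x)$. A coupling does so if $\lambda(x)=\lambda(x')$ on $\Omega(\kappa)$.

The *$k$-array* of a system is drawn as in Definition 6, with the copies of action nodes also drawn independently. Induction along the schedule shows that morphisms are surjective and that they compose. It also shows that applying a morphism $Q\to S$ to every $X[\ell]$ turns a $k$-array of $Q$ into one of $S$. The same holds when the actions are held fixed.

The next lemma removes auxiliary information from a joint construction of two systems.

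**Lemma 9** *If $f:Q\to S$ and $f':Q\to S'$ are morphisms and $\xi$ is drawn from $Q$, then the distribution of $(f(\xi),f'(\xi))$ is a mixture of distributions of couplings of $S$ and $S'$.*

We can now turn equality in distribution into equality with probability one.

**Lemma 10** *Let $S,S'$ have ranges of size at most $n$, and let $c$ be any function of assignments to $W$. Suppose that for every $k$ their $k$-arrays give $(c(X[\ell]))_\ell$ the same distribution. Then some coupling satisfies $c(x)=c(x')$ with probability one.*

*If all conditional probabilities of $S$ and $S'$ are multiples of $1/N$, it suffices to assume this for a single $k>n|W|^2N^{2|W|}$.*

**Sketch of Proof** Draw the two arrays so that their $c$-values coincide, and use a random index $\ell$ as common noise. This reproduces both systems up to sampling error. Correcting the error and applying Lemma 9 gives a coupling that fails with probability at most $|W|\sqrt{n/k}$. ■

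A coupling is not yet a realization. It chooses a value in one world by looking at the past of both worlds, whereas an equation sees only its own past and must serve all worlds at once. We overcome this by removing redundant values until the couplings that we need become deterministic.

For a possible assignment $h$ to the nodes $\preceq w$, let $S^h$ be $S$ with those nodes made constant at $h$.

**Definition 11 (Twins)** Let $g,h$ be possible assignments to the nodes $\preceq w$ that differ at $w$ and nowhere else. They are *twins at $w$* if $S^g$ and $S^h$ have a label-preserving coupling in which $x_v=x'_v$ for all $v\not\succeq w$.

**Lemma 12** *Let $\kappa$ be a label-preserving coupling of $S$ and $S'$. Let $g,h,h'$ be assignments to the nodes $\preceq w$, where $g$ and $h$ differ at $w$ and nowhere else. If $(g,h')$ and $(h,h')$ are both possible in $\kappa$, then $g,h$ are twins in $S$.*

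To *merge* $g$ into $h$ is to move the probability $p_w(g_w\mid h_{\prec w})$ to the value $h_w$, leaving all other distributions unchanged.

**Lemma 13** *Suppose that $S$ has no twins at any node $v\succ w$. Let $g,h$ be possible assignments to the nodes $\preceq w$ that differ at $w$ and nowhere else.*

1. *They are twins if and only if there is a label-preserving isomorphism $S^g\to S^h$ that fixes all coordinates $v\not\succeq w$.*
2. *If they are twins and $\bar S$ results from merging $g$ into $h$, there is a label-preserving morphism $S\to\bar S$. It fixes all coordinates $v\not\succeq w$, and on the nodes $\preceq w$ its only effect is to replace $g$ by $h$. Moreover, $|\Omega(\bar S)|<|\Omega(S)|$.*

We are now ready for the main result.

**Theorem 14** *Let $P$ be a probabilistic causal model and $\tau$ an orderly clustering. The following are equivalent.*

*(a) $\tau$ is realizable for $P$.*

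*(b) $\tau$ abstracts $G_k(P)$ for every $k$.*

*(c) There is a label-preserving morphism $r$ from $S_P$ to some system $S^*$ that replaces every action by a fixed representative of its $\tau$-class.*

*Suppose moreover that all nodes of $W$ have at most $n$ values and that all conditional probabilities of $S_P$ are multiples of $1/N$. Then (b) need only be checked for a single $k>n|W|^2N^{2|W|}$.*

**Proof** (a)⇒(b). Take a realization in which all contexts are good (Lemma 7). Give every copy of a chance node $v$ an independent copy of $U_v$, and compute its value with $F_v$. This generates $G_k(P)$ under all actions at once. Each $X[\ell]$ solves the equations in a context that does not depend on the actions. Since that context is good, actions with the same $\tau$-images produce identical labels.

(b)⇒(c). Start with $S=S_P$. Call an action *surviving* if it has positive probability in the current system $S$. Repeat the following until neither step applies.

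1. If there are twins at a chance node above some action node, take a $\prec$-maximal such node and merge a pair of twins there.
2. Otherwise, if some action node $a$ has distinct surviving values $s,t$ with the same $\tau$-image, merge $t$ into $s$.

We maintain a label-preserving morphism $S_P\to S$ that preserves the $\tau$-images of actions and fixes the surviving actions. In step 1, Lemma 13 provides the next morphism. In step 2 there are no twins above $a$, so Lemma 13 applies once we show that $s$ and $t$ are twins.

The maintained morphism carries arrays to arrays. Hence (b) implies that, for surviving actions, the distribution of the label array of $S$ depends only on their $\tau$-images.

Let $\mu$ replace $t$ by $s$ and fix the other values of $a$. Let $S'$ be $S$ with the probability of $t$ moved to $s$, and put $c(x)=(\lambda(x),\mu(x_a))$. Draw the actions for a $k$-array of $S$, and apply $\mu$ to the copies of $a$ to obtain actions for $S'$. Given these actions, the two label arrays have the same distribution and the values $\mu(x_a)$ coincide. So the two arrays of $c$-values have the same distribution.

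Lemma 10 now gives a label-preserving coupling of $S$ and $S'$ in which $x'_a=\mu(x_a)$. Both $(s,s)$ and $(t,s)$ are possible at $a$ in this coupling. By Lemma 12, $s$ and $t$ are twins.

Every merge shrinks $\Omega(S)$, so the procedure stops. It stops with exactly one surviving action in each $\tau$-class, which proves (c). Merging keeps all conditional probabilities multiples of $1/N$, so the second part of Lemma 10 gives the claim about a single $k$.

(c)⇒(a). Independently for each chance node $v$, draw a random function $F_v^*$ whose value at each argument $y_{\prec v}$ has distribution $p^*_v(\cdot\mid y_{\prec v})$. Then, for each $x_{\prec v}$ that is possible in $S_P$, draw $x_v=F_v(x_{\prec v})$ from $p_v(\cdot\mid x_{\prec v})$ conditioned on
$$r(x)_v=F^*_v\big(r(x)_{\prec v}\big).$$
At the remaining arguments, draw from $p_v$ without conditioning. Because $r$ is a morphism, the conditioning event has positive probability and $F_v(x_{\prec v})$ has overall distribution $p_v(\cdot\mid x_{\prec v})$. With $U_v=(F_v^*,F_v)$ we obtain a realization of $P$.

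Fix a context and actions $\alpha$, and let $x$ be the solution. By induction along $\prec$, the assignment $x$ is possible, and $r(x)$ solves the equations $F^*$ under the representatives of $\alpha$. Therefore $\lambda(x)=\lambda(r(x))$ depends only on $\tau(\alpha)$. All contexts are good, and Lemma 7 gives (a). ■

A special case is a treatment whose values are all merged and an outcome that is kept. Realizability then says that the probabilities are compatible with the sharp null hypothesis, under which the treatment affects the outcome in no context. Dawid et al. (2019) show that the probabilities along a chain of binary mediators do not raise the lower bound on the probability of such an effect. Example 2 shows that one ternary mediator can refute the sharp null. Theorem 14 says exactly when mediators do so, for any causal order.

## 4. Preservation of Abilities and Causes

We first compare replay with bisimulation in the ordinary game. Define the *type* of a reachable state of $G_1(P)$ by backward induction:

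- All final states have the same type.
- The type of a chance state is the distribution of the types of its successors.
- The type of a state of agent $i$ consists of its label and the set of pairs $(\tau_i(s),T_s)$, where $T_s$ is the type reached by action $s$.

Equality of types is probabilistic bisimilarity (Larsen and Skou, 1991), with actions named by their high-level values. We say that $\tau$ *merges only bisimilar actions* if, at every reachable state, actions with the same $\tau$-image lead to the same type.

**Corollary 15** *Let $\tau$ be orderly.*

1. *If $\tau$ is realizable, it merges only bisimilar actions. Consequently, for payoffs determined by labels and high-level actions, restricting a coalition to one action per $\tau$-class does not lower the expected payoff it can guarantee. Here all agents observe the full low-level state.*
2. *If $<$ is total and $\tau$ merges only bisimilar actions, then $\tau$ is realizable.*

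**Sketch of Proof** The morphism of Theorem 14(c) preserves types. For a total order, a realization can first choose the next type and then a value of that type. See Appendix D. ■

The second part fails for partial orders.

**Example 4** Let $\Gamma_0,\Gamma_1$ be graphs on the same vertex set. Take $A<B_1<Y$ and $A<B_2<Y$, with $B_1,B_2$ incomparable. The variable $A\in\{0,1\}$ selects a graph, and $B_1,B_2$ are uniform vertices. The variable $Y$ reports whether they are equal, adjacent in $\Gamma_A$, or neither. Let $\tau$ merge the values of $A$, hide $B_1,B_2$ and keep $Y$. Then $\tau$ is realizable if and only if the graphs are isomorphic.

Now let $\Gamma_0$ be a cycle of length $2n$ and $\Gamma_1$ two cycles of length $n\geq3$. Then $\tau$ is not realizable, although it merges only bisimilar actions and abstracts $G_k(P)$ whenever $2k<n$. So the number of replays needed can grow at least linearly with the ranges. These claims are proved in Appendix D.

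We next allow errors. Let $\varepsilon_k(P)$ be the largest total variation distance between the label arrays of $G_k(P)$ under two choices of actions with the same $\tau$-images. Let $\beta(P)$ be the least probability, over all realizations, that the context is not good.

**Theorem 16** *Fix $V$, its order, its ranges and an orderly clustering $\tau$. For all $P$ and $k$, we have $\varepsilon_k(P)\le k^{|W|}\beta(P)$. Conversely, there are $k$ and $C,\theta>0$, depending only on the fixed data, such that every $P$ satisfies*
$$\beta(P)\le C\,\varepsilon_k(P)^{\theta}.$$
*In particular, $P$ has a realization $\mathcal M$ for which the following holds with probability at least $1-C\varepsilon_k(P)^\theta$. Whenever the values of $Y_I$ are an actual cause of $\varphi$ in $(\mathcal M^\tau,u)$, the values of some subset of $Z_I$ are an actual cause of $\varphi\circ\tau$ in $(\mathcal M,u)$.*

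**Proof** A realization is described by one distribution on functions $F_v$ for each $v$, subject to linear constraints given by $P$. The probability that the context is not good is a polynomial in these distributions. Hence the minimum $\beta(P)$ is attained, and $\beta$ is semialgebraic by the Tarski–Seidenberg theorem.

Run the construction in (a)⇒(b) with an optimal realization. Labels under $\tau$-equivalent actions agree unless one of the $k^{|W|}$ contexts is not good. A union bound gives the first inequality.

To pass from a realization of $P$ to one of another model $P'$, change every entry of every $F_v$ using a maximal coupling. This shows that $|\beta(P)-\beta(P')|$ is at most the sum of the total variation distances between corresponding conditional distributions. Thus $\beta$ is continuous. Each $\varepsilon_k$ is also continuous and semialgebraic.

The sets $\{P:\varepsilon_k(P)=0\}$ are defined by polynomial equalities. They decrease with $k$, since a smaller array is part of a larger one. By Hilbert's basis theorem they are constant from some $k$ on. For this $k$, Theorem 14 shows that $\beta$ vanishes wherever $\varepsilon_k$ does.

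The Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) concerns continuous semialgebraic functions $f,g$ on a compact semialgebraic set. If $g$ vanishes wherever $f$ does, it gives $|g|\le C|f|^\theta$ for some $C,\theta>0$. This proves the second inequality.

For the last claim, we apply the argument of Kerkhove et al. (2026) in a good context $u$. Suppose that setting $Y_I$ to $y'_I$ and freezing $Y_J$ falsifies $\varphi$. By Lemma 7, setting $Z_I$ to a preimage of $y'_I$ and freezing $Z_J$ falsifies $\varphi\circ\tau$, which is true without intervention. A minimal subset of $Z_I$ with the property in Definition 2 is then an actual cause. ■

## 5. Deciding Whether an Abstraction Is Realizable

Fix $V$, its order and orderly clusters $Z_1,\dots,Z_m$. An instance consists of the ranges and the tables of the maps $\tau_i$ and the distributions $p_v$, with rational entries. A *diamond* consists of an action node $a_i$, a cluster $Z_j$, and two $\prec$-incomparable nodes of $D_j$ that are both above $a_i$.

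**Theorem 17** *For a fixed order and fixed orderly clusters, realizability is decidable in polynomial time if there is no diamond. If there is a diamond, it is equivalent to graph isomorphism under polynomial-time Turing reductions.*

**Sketch of Proof** We run the procedure from Theorem 14. By Lemma 13, each test for twins is an isomorphism test. Without a diamond, the relevant nodes form a tree and bipartite matching suffices. With a diamond, we embed Example 4. The full proof is in Appendix E. ■

In both cases the problem can be solved in quasipolynomial time (Babai, 2016). The next result shows what happens without our two structural assumptions. It uses the random recolouring of Goldreich et al. (1991).

**Proposition 18** *Realizability is NP-hard in each of the following settings:*

1. *a fixed total order on four variables, with fixed clusters that are not orderly;*
2. *a fixed acyclic graph on four variables, with single-variable clusters, when an equation may read only its parents in that graph.*

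*In the second setting, abstracting all replay games does not imply realizability.*

**Proof** Take a graph $\Gamma$ without isolated vertices, and order the endpoints of each edge.

For the first setting, use $A_1<B<A_2<Y$. The variable $A_1$ ranges over edges and $A_2$ over $\{1,2\}$, and both have constant equations. The hidden variable $B$ is a uniform ordered pair of distinct colours out of three. The variable $Y$ is the component of $B$ selected by $A_2$. Let $\tau$ map the cluster $\{A_1,A_2\}$ to the selected endpoint and keep $Y$.

If $\Gamma$ has a proper 3-colouring, let $U_B$ permute the colours uniformly and let $B$ list the resulting colours of the edge $A_1$. Then $Y$ depends only on the selected vertex and $U_B$, so $\tau$ is realizable. Conversely, in any one context, a constructive abstraction assigns a colour $Y$ to every vertex. The two endpoints of an edge read different components of the same $B$, so this colouring is proper.

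For the second setting, let one variable $A$ hold the pair $(A_1,A_2)$, and let a hidden variable $E$ copy the edge. Use the graph $A\to E\to B\to Y$ with the additional arrow $A\to Y$. The same argument applies.

If $B$ may also read $A$, its noise can choose two distinct colours and always put the first at the selected endpoint. Then $Y$ ignores $A$. By Theorem 14, $\tau$ therefore abstracts all replay games of the order $A<E<B<Y$, even when $\Gamma$ is not 3-colourable. ■

## 6. Conclusion and Discussion

For finite probabilistic causal models and orderly clusterings, we have shown that the existence of a constructive abstraction is exactly a property of games. Bisimulation in the ordinary game captures this property when the causal order is total. For partial orders the games must allow replay, and the property can be as hard to decide as graph isomorphism.

Our results concern the existence of a suitable realization. A failed replay test rules out the abstraction for every realization, but passing all tests does not establish it for the true one. This cannot be avoided: the equations $Y=U$ and $Y=A\oplus U$ give the same probabilities when $U$ is a fair bit, and only the first allows the values of $A$ to be merged.

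We also assume independent noise, so a common cause must be included as a variable with known probabilities. If missing arrows must hold in every context, the replay conditions remain necessary but are not sufficient.

Two quantitative questions remain open. The constants in Theorem 16 are not explicit, and there is a gap between the linear lower bound on the number of replays and the upper bound in Theorem 14. Progress on either would help to turn replay games into statistical tests of abstractions.

## References

László Babai. Graph isomorphism in quasipolynomial time. In *Proceedings of STOC*, 2016.

Sander Beckers and Joseph Y. Halpern. Abstracting causal models. In *Proceedings of AAAI*, 2019.

Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. *Real Algebraic Geometry*. Springer, 1998.

Patrick Cheridito and Stephan Eckstein. Optimal transport and Wasserstein distances for causal models. arXiv:2303.14085, 2023.

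Philip Dawid, Macartan Humphreys, and Monica Musio. Bounding causes of effects with mediators. arXiv:1907.00399, 2019.

Oded Goldreich, Silvio Micali, and Avi Wigderson. Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. *Journal of the ACM*, 38(3), 1991.

Joseph Y. Halpern. *Actual Causality*. MIT Press, 2016.

Paul Jung, Jiho Lee, Sam Staton, and Hongseok Yang. A generalization of hierarchical exchangeability on trees to directed acyclic graphs. *Annales Henri Lebesgue*, 4, 2021.

Sylvia S. Kerkhove, Natasha Alechina, and Mehdi Dastani. Causes and strategies in multiagent systems. In *Proceedings of AAMAS*, 2025.

Sylvia S. Kerkhove, Natasha Alechina, and Mehdi Dastani. Abstractions in causal models and game structures. In *Conference on Causal Learning and Reasoning*, 2026.

Kim G. Larsen and Arne Skou. Bisimulation through probabilistic testing. *Information and Computation*, 94(1), 1991.

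László Lovász. The rank of connection matrices and the dimension of graph algebras. *European Journal of Combinatorics*, 27(6), 2006.

Gary L. Miller. Graph isomorphism, general remarks. *Journal of Computer and System Sciences*, 18(2), 1979.

Miguel Navascués and Elie Wolfe. The inflation technique completely solves the causal compatibility problem. *Journal of Causal Inference*, 8(1), 2020.

Thomas S. Richardson and James M. Robins. Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington, 2013.

Paul K. Rubenstein, Sebastian Weichwald, Stephan Bongers, Joris M. Mooij, Dominik Janzing, Moritz Grosse-Wentrup, and Bernhard Schölkopf. Causal consistency of structural equation models. In *Proceedings of UAI*, 2017.

Elie Wolfe, Robert W. Spekkens, and Tobias Fritz. The inflation technique for causal inference with latent variables. *Journal of Causal Inference*, 7(2), 2019.

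Kevin Xia and Elias Bareinboim. Neural causal abstractions. In *Proceedings of AAAI*, 2024.

Kevin Xia and Elias Bareinboim. Causal abstraction inference under lossy representations. In *Proceedings of ICML*, 2025.

## Appendix A. The Order $\prec$ and Proof of Lemma 7

The relation $\prec$ is irreflexive. To check transitivity, let $v\prec w\prec z$. If $v$ is hidden, then $v<z$ gives $v\prec z$. If $v$ lies in a cluster, then $w$ and $z$ lie in the same cluster, and again $v\prec z$. If $v=a_i$, then all of $Z_i$ is below $w$ and hence below $z$.

Call the clusters and the individual hidden variables *blocks*. Say that one block precedes another if a member of the second is above a member of the first. By orderliness, that member is above the whole first block. A cycle of blocks would therefore give a cycle in $<$. So the blocks can be ordered linearly, and a schedule exists.

**Proof of Lemma 7** The set $D_j$ consists of $Z_j$, hidden variables, and action nodes of clusters that precede $Z_j$. Thus the equation for $Y_j$ reads only variables whose clusters precede $Z_j$, and $\mathcal M^\tau$ is recursive.

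Solving the equations on $D_j$ is the same as computing $Z_j$ in $\mathcal M$ after setting every other cluster $Z_i$ to $\alpha_i$. Hence
$$\lambda_j(u,\alpha)=\tau_j\big(\mathcal M(u,(Z_i\leftarrow\alpha_i)_{i\neq j})_{Z_j}\big).\tag{2}$$
If $\mathcal M$ has a constructive $\tau$-abstraction, then (1) and (2) show that every context is good.

Now let $u$ be good, let $x=\mathcal M(u,Z_I\leftarrow z_I)$, and let $j\notin I$. Setting all clusters other than $Z_j$ to their values in $x$ does not change the solution. By (2) and goodness, $\tau(x)$ satisfies the equation for $Y_j$. It also has the values $\tau(z_I)$ on $Y_I$. It is therefore the unique solution of $\mathcal M^\tau$ under this intervention, which is (1). ■

## Appendix B. Proofs of Lemmas 9 and 10

**Proof of Lemma 9** Put $y=(f(\xi),f'(\xi))$. We can generate $\xi_w$ by first drawing $y_w$ from its conditional distribution given $\xi_{\prec w}$, and then drawing $\xi_w$ given $(\xi_{\prec w},y_w)$.

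Make all draws of the second kind in advance. That is, independently for each $w$ and each possible pair $(\xi_{\prec w},y_w)$, draw a value $\sigma_w(\xi_{\prec w},y_w)$. A run consults one entry of each table $\sigma_w$, at an argument independent of that table. So the distribution of $\xi$ is unchanged.

Now fix the tables. Since $\prec$ is transitive, the recursion $\xi_v=\sigma_v(\xi_{\prec v},y_v)$ makes $\xi_{\prec w}$ a function of $y_{\prec w}$. The distribution of $y_w$ thus depends only on $y_{\prec w}$. It has the required marginals because $f$ and $f'$ are morphisms. Using product distributions at arguments that cannot occur, we obtain a coupling. Averaging over the tables gives the mixture. ■

**Proof of Lemma 10** Fix $k$. Draw the common array of $c$-values, and then draw the arrays $X$ and $X'$ conditionally on it. Thus $c(X[\ell])=c(X'[\ell])$ for all $\ell$.

For fixed $X,X'$, define a system $Q$ with values $(\ell_w,x_w,x'_w)$ as follows. Given the values below $w$, draw $\ell_w$ uniformly from $[k]$. Then $X_w[\ell]$ has the empirical distribution $\hat p$ of the $k$ copies of $w$ above the indices $\ell_{\prec w}$. Draw $x_w$ conditionally on $X_w[\ell]$, using a maximal coupling of $\hat p$ and $p_w(\cdot\mid x_{\prec w})$. Draw $x'_w$ in the same way from $X'$. The projections to $x$ and $x'$ are morphisms, and $\ell$ is uniform on $[k]^W$.

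If $x\neq X[\ell]$, there is a minimal node $w$ at which they differ. For a given $w$, the probability that they differ at $w$ and agree below it is at most the average over $\ell_{\prec w}$ of
$$\mathrm{TV}\big(\hat p,\;p_w(\cdot\mid X[\ell]_{\prec w})\big),$$
where TV is total variation distance. Now take the expectation over $X$. Given their past, the $k$ copies are independent samples from $p=p_w(\cdot\mid X[\ell]_{\prec w})$. The expected distance is therefore at most
$$\tfrac12\sum_s\sqrt{p(s)/k}\le\tfrac12\sqrt{n/k}.$$
Summing over the nodes and both arrays, some choice of $X,X'$ gives $\Pr_Q[c(x)\neq c(x')]\le|W|\sqrt{n/k}$. By Lemma 9, some coupling satisfies the same bound.

The couplings form a product of transportation polytopes, one for each node and each pair of pasts. The failure probability is continuous on this compact set, so it attains its minimum. If the bound holds for every $k$, the minimum is zero.

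The failure probability is also affine in each factor separately, so it has a minimiser that is a vertex in every factor. By the integrality of transportation polytopes, the entries of these vertices are multiples of $1/N$ when the marginals are. The minimum is then a multiple of $N^{-|W|}$. For $k>n|W|^2N^{2|W|}$ it is smaller than $N^{-|W|}$, and hence zero. ■

## Appendix C. Proofs of Lemmas 12 and 13

**Proof of Lemma 12** Define a system with values $(x_v,y_v,x'_v)$ as follows.

- On the nodes $\preceq w$, the values are constant at $(g,h,h')$.
- If $v$ is incomparable with $w$, draw $(x_v,x'_v)$ from $\kappa_v(\cdot\mid x_{\prec v},x'_{\prec v})$ and put $y_v=x_v$. No predecessor of $v$ is $\succeq w$, so $y_{\prec v}=x_{\prec v}$.
- If $v\succ w$, first draw $x'_v$ from $p'_v(\cdot\mid x'_{\prec v})$. Then draw $x_v$ from $\kappa_v(\cdot\mid x_{\prec v},x'_{\prec v})$ and $y_v$ from $\kappa_v(\cdot\mid y_{\prec v},x'_{\prec v})$, each conditioned on the second coordinate being $x'_v$.

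The projections to $x$ and $y$ are morphisms to $S^g$ and $S^h$. Both $(x,x')$ and $(y,x')$ lie in $\Omega(\kappa)$, so $\lambda(x)=\lambda(x')=\lambda(y)$. Also $x_v=y_v$ for all $v\not\succeq w$. By Lemma 9, the distribution of $(x,y)$ is a mixture of couplings. Any coupling with positive weight in the mixture has both properties. ■

**Proof of Lemma 13** For part 1, an isomorphism as stated gives the required coupling, by Lemma 9 applied to it and the identity.

Conversely, let $\kappa$ witness that $g,h$ are twins. Consider a node $v\succ w$ and a possible pair of pasts in $\kappa$. If two values on one side were paired with the same value on the other, Lemma 12 would give twins at $v$ in $S^g$ or $S^h$. These would also be twins in $S$, because fixing the nodes $\preceq v$ fixes the nodes $\preceq w$. So the support of $\kappa_v$ is the graph of a bijection between the two marginal supports. The same holds at all other nodes, where $\kappa_v$ is diagonal or constant.

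By induction along $\prec$, the assignments $x_{\preceq v}$ and $x'_{\preceq v}$ determine each other on $\Omega(\kappa)$. Hence $\Omega(\kappa)$ is the graph of a bijection $\phi:\Omega(S^g)\to\Omega(S^h)$. The marginal conditions on $\kappa$ say that $\phi$ and its inverse are morphisms. It preserves labels and fixes the coordinates $v\not\succeq w$ because $\kappa$ does.

For part 2, put $r(x)=\phi(x)$ if $x$ extends $g$, and $r(x)=x$ otherwise. This map preserves labels. We check the morphism conditions at each node $v$.

- If $v\not\succeq w$, then $r$ fixes $v$ and its predecessors, and the distribution at $v$ is unchanged.
- If $v=w$, the conditions hold by the definition of merging.
- If $v\succ w$, then $x_{\prec v}$ determines whether $x$ extends $g$. The conditions then hold because $\phi$ and the identity are morphisms, and $S,S^g,S^h,\bar S$ have the same distributions at $v$.

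Finally, $\Omega(\bar S)$ is $\Omega(S)$ without the extensions of $g$, of which there is at least one. ■

## Appendix D. Proofs of Corollary 15 and the Claims in Example 4

**Proof of Corollary 15** For part 1, take $r$ and $S^*$ from Theorem 14(c). The system $S^*$ defines a game with the same schedule, in which the actions are the representatives. Initial segments of the schedule are downward closed, so $r$ maps reachable states to reachable states. It preserves labels, carries chance distributions to chance distributions, and sends each action to its representative. By backward induction it preserves types. Actions with the same $\tau$-image lead to states with the same image under $r$, and hence to the same type.

Compute the value for a coalition by backward induction, with its members maximising and the other agents minimising. The value of a state depends only on its type and on the earlier labels and high-level actions. Merged actions therefore have equal values, and the coalition can play optimally using any fixed representatives.

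For part 2, consider a reachable state just before a chance node $v$. Among the values already assigned, later distributions and labels read only hidden variables, actions, and members of the cluster in progress. As $<$ is total, all these nodes are $\prec v$. So the type of the state is a function of $x_{\prec v}$, and the type of its successor is a function of $x_{\preceq v}$.

Let the noise of $v$ choose, for each type $T$ occurring at $v$, a successor type with distribution $T$. For each possible $x_{\prec v}$ of type $T$, draw $F_v(x_{\prec v})$ from $p_v(\cdot\mid x_{\prec v})$ conditioned on reaching the chosen type. At other arguments, draw without conditioning. This is a realization.

In a fixed context, the type of a chance state now determines the next type. By assumption, the type of an agent's state and the high-level action also determine the next type. Types include labels, so every context is good. ■

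**Proof of the claims in Example 4** In a realization, let $b_s$ and $c_s$ be the values of $B_1$ and $B_2$ under $A\leftarrow s$. The pairs $(b_0,b_1)$ and $(c_0,c_1)$ are independent and have uniform marginals, and any such pairs define a realization. All contexts are good exactly when $(b_0,c_0)$ in $\Gamma_0$ and $(b_1,c_1)$ in $\Gamma_1$ always give the same report.

If $\pi$ is an isomorphism, take $b_1=\pi(b_0)$ and $c_1=\pi(c_0)$. Conversely, suppose that all contexts are good. If $(x,y)$ is in the support of the first pair and $(x,y')$ in that of the second, then $y=y'$, because equality is reported. Both supports are therefore the graph of one map $\pi$. It is a bijection because the marginals are uniform, and it preserves adjacency and non-adjacency because these are reported.

The two unions of cycles are 2-regular on $2n$ vertices. Given any value of $B_1$, the report has the same distribution in both, so the two actions are bisimilar.

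Let $F$ be a connected graph with fewer than $n$ vertices. A homomorphism from $F$ to a cycle of length $L\ge n$ assigns a step $\pm1$ to each oriented edge. Around a simple cycle of $F$, these steps sum to a multiple of $L$ of absolute value below $L$, and so to zero. The homomorphism therefore lifts to the infinite path. Hence the number of homomorphisms is $L$ times a number that depends only on $F$.

Multiplying over components, every graph with fewer than $n$ vertices has equally many homomorphisms to $\Gamma_0$ and $\Gamma_1$. By inclusion–exclusion, the pattern of equalities and adjacencies among $2k<n$ independent uniform vertices has the same distribution in both graphs. The labels of $G_k(P)$ are determined by independent such patterns, one for each copy of the action on $A$. So $\tau$ abstracts $G_k(P)$. ■

## Appendix E. Proof of Theorem 17

**Proof** Delete the hidden variables that lie in no $D_j$, since they do not affect labels. As $V$ is fixed, the number of assignments to $W$ is polynomial in the size of the input.

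*The algorithm.* Run the procedure in the proof of Theorem 14. In step 1, scan the chance nodes above action nodes from the top down, and stop at the first pair of twins. In step 2, test whether $s,t$ are twins, and reject if they are not. Accept when neither step applies.

Acceptance gives (c). Rejection contradicts (b), which we showed forces $s,t$ to be twins. There are polynomially many merges and tests, and all conditional probabilities remain sums of those of $S_P$. Every test is made at a node with no twins above it, so it is the isomorphism test of Lemma 13.

*Reduction to graph isomorphism.* For a test of $g,h$ at $w$, equip $\Omega(S^g)$ and $\Omega(S^h)$ with one equivalence relation for each node $v$, namely agreement on all nodes $\preceq v$. Colour each $x$ by its labels, its coordinates at the nodes $v\not\succeq w$, and the numbers $p_v(x_v\mid x_{\prec v})$ for $v\succ w$.

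An isomorphism as in Lemma 13 preserves these relations and colours. Conversely, a bijection that preserves them in both directions also preserves agreement on the nodes $\prec v$, which is an intersection of the relations. Given each past, it thus induces a probability-preserving bijection between the possible values of $v$. It is therefore an isomorphism as in Lemma 13. Isomorphism of finite relational structures reduces to graph isomorphism in polynomial time (Miller, 1979).

*No diamond.* A tested node $w$ is an action node or lies above one. Put $T=\{v:v\succeq w\}$. Each $T\cap D_j$ is a chain, and every chance node lies in some $D_j$. Hence $T$ is a tree rooted at $w$. Attach label $j$ to the top of $T\cap D_j$ if this set is nonempty. The other labels are preserved automatically.

Let $v\in T$. Let $y,y'$ be possible assignments to the nodes $\preceq v$ in $S^g,S^h$ respectively, agreeing outside $T$. Working from the leaves, call $(y,y')$ *matched* if both of the following hold.

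1. For each label $j$ attached to $v$ and each possible extension $z$ to the rest of $D_j$, we have $\lambda_j(y,z)=\lambda_j(y',z)$.
2. For each child $v'$ of $v$ and each possible extension $z$ to the remaining nodes $\prec v'$, there is a probability-preserving bijection $b$ between the supports of $p_{v'}(\cdot\mid y,z)$ and $p_{v'}(\cdot\mid y',z)$ such that every pair $((y,z,s),(y',z,b(s)))$ is matched.

In both conditions $z$ concerns only nodes outside $T$. Their distributions do not read $T$, so the same extensions are possible for $y$ and $y'$.

If an isomorphism $\phi$ exists, induction from the leaves shows that every pair $(x_{\preceq v},\phi(x)_{\preceq v})$ is matched. Conversely, if $(g,h)$ is matched, the bijections $b$ define an isomorphism from the root upwards. There are polynomially many pairs, and condition 2 is a bipartite matching problem. So each test takes polynomial time.

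*Hardness with a diamond.* Let $v,w\in D_j$ be incomparable and above $a_i$. Then $i\neq j$, since $a_j\notin D_j$. Give one member of $Z_i$ the range $\{0,1\}$ and a constant equation, so that the action at $a_i$ is a bit $s$. Let $v$ and $w$ each draw a uniform vertex. Let each member of $Z_j$ record those of these three data whose nodes are $\preceq$ it. Each datum is recorded by some member.

Let $\tau_j$ read each datum from one such member and return the report of Example 4 for $\Gamma_s$. Make all other $\tau$-maps constant and all other ranges singletons. In any realization, each of the two vertices is a function of $s$ and its own noise, because $v$ and $w$ are incomparable. By the argument of Appendix D, $\tau$ is realizable if and only if $\Gamma_0$ and $\Gamma_1$ are isomorphic. ■
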